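# Local polynomial empirical likelihood under false odd-moment constraints

Claude

*Autonomous unpublished manuscript*

The local polynomial empirical likelihood estimator of Zhang and Liu (2003) is studied when the first $k\ge2$ odd moments of the error are constrained to vanish but the error is skewed. The model is of location–scale form, with a finite positive third moment and two unbounded tails having regularly varying quantile functions. Either the left tail is light and the right tail is of at least the same order, or the two tails are polynomial and balanced. The estimator is shown to remain consistent for the conditional mean. It differs from local least squares by a term of exact order $M^{-2}$, where $M$ is the size of the most negative error in the window, and this term is determined by a linear programme. For light tails it is a bias that decays more slowly than any power of the sample size. For tails of index $\alpha$ it has a nondegenerate limit law, is negligible when $\alpha<4$, and dominates the usual stochastic error when $\alpha>4$. For $k=2$, a left tail of Gumbel type and a polynomially small bandwidth, every derivative estimator diverges, and its limit law is obtained.

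*Keywords:* empirical likelihood; extreme values; linear programming; local polynomial; misspecification.

## 1. Introduction

Empirical likelihood (Owen 1988; Qin and Lawless 1994) allows extra moment equations to be added to an estimation problem. Zhang and Liu (2003) combined it with local polynomial fitting and showed that true equations can lower the variance of a regression estimator. For their Great Barrier Reef data they computed one fit that requires the error to have mean zero, and another that also requires its third moment to vanish. The two curves differ. We ask what the second curve estimates if the error is in fact skewed.

To make the question precise, let $(X_i,Y_i)$, $1\le i\le n$, be independent observations from
$$Y=\theta(X)+\sigma(X)\varepsilon,\qquad \mathrm E\varepsilon=0,\qquad m_3=\mathrm E\varepsilon^3>0,$$
where $\varepsilon$ is independent of $X$. Fix $x_0$ and normalise so that $\sigma(x_0)=1$. For a kernel $K$, a bandwidth $h$ and a degree $p$, put
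$$u_i=\frac{X_i-x_0}{h},\qquad z(u)=(1,u,\ldots,u^p)^{\mathrm T},\qquad z_i=z(u_i),\qquad q_i=\frac{K(u_i)}{\sum_jK(u_j)}.$$
Sums run over the window $|u_i|<1$. As in formulae (1.3) and (1.4) of Zhang and Liu, only these observations receive mass. With residuals $r_i=Y_i-z_i^{\mathrm T}\beta$ and a fixed $k\ge2$, define
$$R(\beta)=\inf\Big\{\sum q_i\log\frac{q_i}{p_i}:\ p_i>0,\ \sum p_i=1,\ \sum p_ir_i^{2j-1}z_i=0,\ 1\le j\le k\Big\}.\tag{1.1}$$
The estimator $\hat\beta=(\hat\beta_0,\ldots,\hat\beta_p)^{\mathrm T}$ is any minimiser of $R$ over a parameter set $\Theta_0$, and $\hat p_i$ are the corresponding weights. Then $\hat\theta(x_0)=\hat\beta_0$ estimates $\theta(x_0)$, and $\hat\theta_\ell(x_0)=\ell!\hat\beta_\ell/h^\ell$ estimates the $\ell$th derivative. The second Reef curve is the case $k=2$, $p=1$. Taking $k=1$ gives the local least squares fit, which we denote by $\tilde\beta$.

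One might expect $\hat\theta(x_0)$ to settle at a compromise between the incompatible equations. Under the tail conditions of Section 4 it converges to the mean instead. The reason is easiest to see when $p=0$ and $k=2$. Moving mass $m_3/M^3$ to a residual near $-M$ cancels the third moment. It costs about $m_3/M^3$ in (1.1) and displaces the mean by only $m_3/M^2$. We prove that, for general $p$ and $k$, the displaced mass solves a linear programme on the limiting cloud of errors. This yields exact rates and limit laws. In particular, the false constraints do more harm when the left tail is light than when it is heavy.

Two earlier results are closest to ours. Schennach (2007) showed that a misspecified empirical likelihood estimator with unbounded, square-integrable estimating functions loses root-$n$ convergence. That result does not say whether the estimator converges, to what, or how fast. Ghosh and Chaudhuri (2019) showed that, at a fixed false parameter value, the weights degenerate on an extreme observation and the Wilks statistic grows anomalously. The mechanism described above is theirs. We determine its effect on the estimator, for which the parameter and all the multipliers must be treated together.

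The proofs borrow limit sets of sample clouds (Davis *et al.* 1988) and zero counting for moment problems (Karlin and Studden 1966). Linear programmes on Poisson points are familiar from frontier estimation (Smith 1994; Hall *et al.* 1998; Knight 2001).

Section 2 states the results and Section 3 evaluates them for several error laws. The conditions are collected in Section 4, and the Appendix contains the proofs.

## 2. Asymptotic theory

Let $f$ be the density of $X$, and let $N=2nhf(x_0)$ be the approximate number of observations in the window. For $x>1$ put
$$Q(x)=\inf\{t:P(-\varepsilon>t)\le1/x\},\qquad Q_+(x)=\inf\{t:P(\varepsilon>t)\le1/x\},$$
and set $M=Q(N)$ and $\rho=\lim_{x\to\infty}Q_+(x)/Q(x)$. Write
$$S=\int Kzz^{\mathrm T},\qquad \kappa=\int Kz=Se_1,\qquad \lambda_0=\big(\theta(x_0),h\theta'(x_0),\ldots,h^p\theta^{(p)}(x_0)/p!\big)^{\mathrm T},$$
where $e_j$ is the $j$th unit vector.

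### 2.1. Consistency, bias and limit distribution

Condition B1 of Section 4 describes a light unbounded left tail, and Condition B2 describes balanced polynomial tails. In both cases $M\to\infty$. Only three moments of $\varepsilon$ are assumed, however large $k$ is.

**Theorem 1.** *Suppose that Conditions A1–A3 and one of B1 and B2 hold. Then $\hat\beta$ exists with probability tending to one, and*
$$\hat\beta-\tilde\beta=O_p(M^{-2}),\qquad \sum|\hat p_i-q_i|=O_p(M^{-3}).$$
*In particular, $\hat\theta(x_0)\to\theta(x_0)$ in probability.*

For light tails the leading term comes from the following problem for positive measures $\nu$ on $[-1,\rho]$:
$$\text{minimise }\int\mathrm d\nu\quad\text{subject to}\quad\int t^3\,\mathrm d\nu=-1,\qquad\int t^{2j-1}\,\mathrm d\nu=0\quad(3\le j\le k).\tag{2.1}$$
When $\rho=\infty$ we allow an atom at infinity, which contributes only to integrals of $t^{2k-1}$. Formally, $\nu=\omega/(1+|t|^{2k-1})$ for a finite measure $\omega$ on the compactified interval, and integrands are extended by continuity.

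**Theorem 2.** *Suppose that Conditions A1–A3 and B1 hold. Then (2.1) has a unique solution $\nu^*$, which consists of at most $k-1$ atoms. Let $c_{k,\rho}=\sum_lt_l^{-2}\ge1$, where the $t_l$ are its finite atoms. In probability,*
$$M^2(\hat\beta-\tilde\beta)\to-c_{k,\rho}\,m_3\,e_1,\qquad M^3R(\hat\beta)\to m_3\int\mathrm d\nu^*.$$
*For $k=2$, $\nu^*$ is the unit mass at $-1$ and $c_{2,\rho}=1$. For any $k$, if $h=O(n^{-\epsilon})$ for some $\epsilon>0$, then*
$$\hat\theta(x_0)-\theta(x_0)=-\frac{c_{k,\rho}\,m_3}{M^2}\{1+o_p(1)\}.\tag{2.2}$$

**Remark 1.** With true constraints, Zhang and Liu found a leading bias that depends on the kernel and the degree but not on the constraints. In (2.2) the reverse holds. The right-hand side is also asymptotically unchanged when $h$ is multiplied by a constant.

Many constraints make the bias large. If $\rho<\infty$, then $\nu^*$ has exactly $k-1$ atoms, since otherwise $t^3\prod_l(1-t^2/t_l^2)$ would integrate both to $0$ and to $-1$. Hence $c_{k,\rho}\ge(k-1)/\max(1,\rho^2)$.

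**Remark 2.** The usual optimally weighted method of moments does not share this consistency. Let $k=2$, assume six moments, and write $m_j=\mathrm E\varepsilon^j$, $G=(\varepsilon,\varepsilon^3)^{\mathrm T}$ and $V_G=\mathrm EGG^{\mathrm T}$. Its population estimating function, evaluated at the mean, is
$$-(1,3m_2)V_G^{-1}\mathrm EG=m_3(m_4-3m_2^2)/\det V_G.$$
This vanishes only if the excess kurtosis is zero.

**Remark 3.** Negative skewness is handled by changing the sign of $Y$. Some tail assumption is needed. For instance, if $\theta$ and $\sigma$ are constant, $p=0$ and $Y$ takes two values, then the fit is their midpoint. We make no claim about bounded left tails or bounded constraint functions.

For polynomial tails of index $\alpha$, let $\Pi$ be a Poisson process on $[-1,1]\times(\mathbb R\setminus\{0\})$ with intensity
$$\tfrac12\alpha|t|^{-\alpha-1}\{I(t<0)+\rho^\alpha I(t>0)\}\,\mathrm du\,\mathrm dt.$$
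Consider the following problem for positive measures on its points:
$$\text{minimise }\int\mathrm d\nu\quad\text{subject to}\quad\int t^3z(u)\,\mathrm d\nu=-\kappa,\qquad\int t^{2j-1}z(u)\,\mathrm d\nu=0\quad(3\le j\le k).\tag{2.3}$$

**Theorem 3.** *Suppose that Conditions A1–A3 and B2 hold. Almost surely, (2.3) has a unique solution $\nu_\Pi$, which has at most $(k-1)(p+1)$ atoms. With $\Xi=S^{-1}\int tz(u)\,\mathrm d\nu_\Pi$,*
$$\big(M^2(\hat\beta-\tilde\beta),\ M^3R(\hat\beta)\big)\xrightarrow{\mathcal L}m_3\Big(\Xi,\ \int\mathrm d\nu_\Pi\Big).$$
*Each coordinate of $\Xi$ has a continuous distribution. Consequently:*

(i) *$\sqrt N(\hat\beta-\tilde\beta)\to0$ in probability if and only if $M^4/N\to\infty$, which is the case when $\alpha<4$;*

(ii) *if $\alpha>4$ and $nh^{2p+3}=O(1)$, then $M^2(\hat\beta-\lambda_0)\xrightarrow{\mathcal L}m_3\Xi$.*

**Remark 4.** For $k=2$ and $p=0$, all the mass goes to the lowest point of $\Pi$, and $\Xi=-E^{2/\alpha}$ with $E$ standard exponential.

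Part (i) gives a misspecified empirical likelihood estimator with unbounded constraints that has the same normal limit as least squares. This is compatible with Schennach's theorem, because $\varepsilon^3$ is not square integrable when $\alpha<4$.

**Remark 5.** In both theorems the log-likelihood ratio $NR(\hat\beta)$ has exact order $N/M^3$. This tends to infinity because $\mathrm E|\varepsilon|^3<\infty$. A goodness-of-fit test therefore rejects the constraints even though the two fitted values approach each other.

### 2.2. Estimation of derivatives

In Theorem 2 the limit vanishes in every coordinate but the first. The other coordinates are divided by powers of $h$ when derivatives are estimated, so the next term matters.

Let $A$ be the auxiliary function of the left tail in Condition B3. Let $\Pi_0=\{(\bar u_l,\bar y_l)\}$ be a Poisson process on $[-1,1]\times\mathbb R$ with intensity $\frac12e^{-y}\,\mathrm du\,\mathrm dy$. Among finitely supported weights $\bar w_l\ge0$, consider the problem
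$$\text{maximise }\sum\bar w_l\bar y_l\quad\text{subject to}\quad\sum\bar w_lz(\bar u_l)=\kappa.\tag{2.4}$$

**Theorem 4.** *Let $k=2$ and $p\ge1$. Suppose that Conditions A1–A3, B1 and B3 hold, and that $h=O(n^{-\epsilon})$ for some $\epsilon>0$. Almost surely, (2.4) has a unique solution. For this solution put $(\Upsilon_0,\ldots,\Upsilon_p)^{\mathrm T}=S^{-1}\sum\bar w_l\bar y_lz(\bar u_l)$. Then, jointly for $1\le\ell\le p$,*
$$\frac{M^3h^\ell}{\ell!\,A(N)}\{\hat\theta_\ell(x_0)-\theta^{(\ell)}(x_0)\}\xrightarrow{\mathcal L}2m_3\Upsilon_\ell.$$
*Each of these limits has a continuous distribution, and $|\hat\theta_\ell(x_0)|\to\infty$ in probability.*

**Remark 6.** The constraint in (2.4) says that the weights form a quadrature rule for $K$. The dual problem seeks the polynomial $\Psi$ of degree at most $p$ that lies above $\Pi_0$ and minimises $\int K\Psi$, which is a polynomial frontier fit. Thus the estimated derivatives are governed by at most $p+1$ observations on the lower edge of the scatterplot.

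## 3. Examples

The following are evaluations of the limit formulae, not simulations. Convergence is slow for light tails, so the formulae need not be accurate in moderate samples. Throughout, $h=O(n^{-\epsilon})$.

**Example 1.** Let $\varepsilon=sZ+\tau(E-1)$ with $s,\tau>0$, where $Z$ is standard normal and $E$ is an independent standard exponential variable. Then $m_3=2\tau^3$, $M^2\sim2s^2\log N$, $A(N)\sim s^2/M$ and $\rho=\infty$. The local linear fit with $k=2$ satisfies
$$(\log N)\{\hat\theta(x_0)-\theta(x_0)\}\xrightarrow{P}-\frac{\tau^3}{s^2},\qquad h(\log N)^2\,\hat\theta_1(x_0)\xrightarrow{\mathcal L}\frac{\tau^3}{s^2}\Upsilon_1.$$

**Example 2.** For centred standard Gumbel errors, $m_3\approx2.404$ and $M\sim\log\log N$. With $k=2$, the error of the fit is asymptotic to $-m_3/(\log\log N)^2$.

**Example 3.** For a positively skewed finite mixture of normal laws with a common variance, $\rho=1$. Take $k=3$, and let $s\approx0.722$ solve $2s^5+5s^2=3$. The polynomial $(5s^2t^3-3t^5)/(2s^5)$ is at least $-1$ on $[-1,1]$, with equality at $-s$ and $1$. These two points carry a feasible measure, which solves (2.1) by (A.7) below. Hence $c_{3,1}=1+s^{-2}\approx2.92$. Adding the fifth-moment equation almost triples the bias.

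**Example 4.** Let $\varepsilon$ be a Student variable with $\alpha>3$ degrees of freedom plus an independent, bounded, centred variable with positive third moment. Take $p=1$, $h\asymp n^{-1/5}$ and any $k\ge2$. The fit has the usual rate $n^{-2/5}$ if $\alpha\le4$, and the rate $n^{-8/(5\alpha)}$ otherwise. The slope estimator is consistent if and only if $\alpha<8$.

## 4. Technical conditions

An eventually positive function $g$ is regularly varying with index $\gamma$ if $g(xy)/g(x)\to y^\gamma$ as $x\to\infty$, for every $y>0$. It is slowly varying if $\gamma=0$. The first three conditions are used throughout.

**Condition A1.** *Near $x_0$, the functions $f$ and $\sigma$ are positive and Lipschitz, and $\theta$ has $p+1$ continuous derivatives. The kernel $K$ is a bounded density, positive on $(-1,1)$ and zero elsewhere.*

**Condition A2.** *$\mathrm E\varepsilon=0$, $\mathrm E|\varepsilon|^3<\infty$ and $m_3>0$.*

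**Condition A3.** *The integers $p\ge0$ and $k\ge2$ are fixed, $h\to0$ and $nh\to\infty$. The set $\Theta_0$ is closed, possibly all of $\mathbb R^{p+1}$, and has $\theta(x_0)e_1$ in its interior.*

The two kinds of tail are as follows.

**Condition B1.** *$Q$ is slowly varying and tends to infinity, $Q_+$ is regularly varying, and $Q_+/Q\to\rho\in(0,\infty]$.*

**Condition B2.** *$Q$ is regularly varying with index $1/\alpha$, where $3\le\alpha<\infty$, and $Q_+/Q\to\rho\in(0,\infty)$.*

For Theorem 4 we also require the left tail to lie in the Gumbel domain of attraction.

**Condition B3.** *There is a positive measurable function $A$ such that $\{Q(xy)-Q(x)\}/A(x)\to\log y$ as $x\to\infty$, for every $y>0$.*

Such a function $A$ is slowly varying (de Haan and Ferreira 2006, Appendix B.2).

## Appendix: Proofs of theorems

The window contains $N\{1+o_p(1)\}$ observations. Given their number, the $u_i$ are independent with density $\frac12+O(h)$, and are independent of the errors. We may write $\varepsilon_i=-Q(V_i)$, where the $V_i$ are independent and $P(V_i>x)=1/x$ for $x\ge1$.

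Put $S_n=\sum q_iz_iz_i^{\mathrm T}$. In the compact space $[-1,1]\times[-\infty,\infty]$ define
$$\mathcal E=[-1,1]\times[-1,\rho]\ \text{ under B1},\qquad \mathcal E=\Pi\cup([-1,1]\times\{0\})\ \text{ under B2}.$$
The first four lemmas assume the conditions of Theorem 1.

**Lemma A.1.** *The set $\{(u_i,\varepsilon_i/M)\}$ converges in distribution to $\mathcal E$ in the Hausdorff metric. Moreover, $\tilde\beta-\lambda_0=O_p(h^{p+1}+N^{-1/2})$, and in probability*
$$S_n\to S,\qquad\sum q_i\varepsilon_i^3z_i\to m_3\kappa,\qquad\sum q_i|\varepsilon_i|^3I(|\varepsilon_i|>T)\to\mathrm E|\varepsilon|^3I(|\varepsilon|>T)$$
*for every integer $T\ge0$.*

**Proof.** The bound for $\tilde\beta$ is the usual bias and variance calculation. The three limits are weak laws of large numbers.

Under B1, slow variation gives $\min\varepsilon_i/M\to-1$ in probability, and also $\max\varepsilon_i/M\to\rho$ if $\rho<\infty$. It remains to show that the rectangle is filled.

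For $-1<t<0$ let $x_n=\inf\{x:Q(x)\ge|t|M\}$. Then $x_n\to\infty$, $Q(x_n)\sim|t|M$ and $N/x_n\to\infty$. For fixed $y>1$, the expected number of $V_i$ in $[x_n,yx_n]$ therefore diverges. Hence every neighbourhood of $(u,t)$ is hit with probability tending to one. For $0<t<\rho$ the same argument applies to $Q_+$, with $y$ close to one.

Under B2, $NP(-\varepsilon>Mt)\to t^{-\alpha}$ and $NP(\varepsilon>Mt)\to\rho^\alpha t^{-\alpha}$ for $t>0$. Vague convergence of the mean measure of a rowwise i.i.d. array implies convergence to the Poisson process with the limiting mean (Resnick 1987, Proposition 3.21). So the points away from $t=0$ converge to $\Pi$. The remaining points fill the axis $t=0$. □

By Skorokhod's representation and the transfer theorem (Kallenberg 2002, Theorems 4.30 and 6.10), we may construct the samples so that these countably many limits, together with $\tilde\beta-\lambda_0\to0$, hold almost surely. We fix an outcome and take $n$ large. Constants $c,C$ and the symbols $O$ and $o$ may depend on the outcome.

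If $\beta-\tilde\beta\to0$, then $r_i=\varepsilon_i\{1+o(1)\}+o(1)$ uniformly in $i$. With $t_i=r_i/M$, it follows that $\{(u_i,t_i)\}\to\mathcal E$, that $\min t_i\ge-C$, and that
$$\sum q_ir_i^3z_i\to m_3\kappa,\qquad\sum q_i|r_i|^3=O(1),\qquad\sum q_i|r_i|^3\min(1,|t_i|)\to0.\tag{A.1}$$

Let $\mathcal P$ be the space of polynomials $P(u,t)=\sum_{j=1}^kB_j(u)t^{2j-1}$ with $\deg B_j\le p$. Feasible weights in (1.1) satisfy $\sum p_i\{1+P(u_i,t_i)\}=1$. By Jensen's inequality, for every $\beta$,
$$R(\beta)\ge\sum q_i\log\{1+P(u_i,t_i)\}\tag{A.2}$$
whenever $P\in\mathcal P$ and the logarithms are defined.

**Lemma A.2.** *Let $\beta-\tilde\beta\to0$. The set of $P\in\mathcal P$ with $1+P(u_i,t_i)\ge0$ for all $i$ is bounded, uniformly in large $n$. Equality holds in (A.2) for a unique $P_n$, and the optimal weights are $p_i=q_i/\{1+P_n(u_i,t_i)\}$. The function $R$ is differentiable at $\beta$, with gradient $-M^{-1}\sum p_i\,\partial_tP_n(u_i,t_i)z_i$.*

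**Proof.** If boundedness failed, normalising and passing to a limit would give a nonzero $P\in\mathcal P$ that is nonnegative at the finite points of $\mathcal E$. Let $B_j(u)t^{2j-1}$ be its lowest nonzero term, and choose a closed rational interval on which $B_j$ has no zero. Over this interval, $\mathcal E$ contains points with $t\to0$ from both sides. So $P$ takes both signs on $\mathcal E$, a contradiction.

Boundedness also shows that $P\mapsto(P(u_i,t_i))_i$ is injective. The right-hand side of (A.2) thus has a negative definite Hessian on a bounded open domain, and tends to $-\infty$ at the boundary. It has a unique maximiser $P_n$.

The first-order conditions say that the stated weights satisfy the moment equations. Since $\sum p_i(1+P_n)=1$, the weights sum to one, and equality holds in (A.2). The implicit function theorem extends this solution to nearby $\beta$ and gives the gradient. □

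**Lemma A.3.** *We have $R(\tilde\beta)=O(M^{-3})$. The estimator $\hat\beta$ exists, and $\hat\beta-\tilde\beta=O(M^{-1})$.*

**Proof.** Apply Lemma A.2 at $\tilde\beta$. As $P_n$ is bounded, $\log(1+P_n)\le B_1(u)t+C|t|^3$. The linear term sums to zero by the normal equations, so (A.1) gives the first claim.

For fixed $n$, the feasible pairs $((p_i),\beta)$ with $\beta\in\Theta_0$ and cost at most $R(\tilde\beta)$ form a nonempty compact set. Indeed, the $p_i$ are bounded away from zero there, and $\beta$ is their weighted least squares fit. Hence $\hat\beta$ exists.

Now take any $\beta=\tilde\beta+\delta$ with $\delta\ne0$. Put $\Lambda=C_1(M+\|\delta\|)$, with $C_1\ge1$ so large that $r_i\ge-\Lambda$ for all $i$. Let $g(u)=-z(u)^{\mathrm T}\delta/(\sqrt{p+1}\,\|\delta\|)$, so that $|g|\le1$. For $s\ge-1$,
$$\log\{1+(gs+s^3)/4\}\ge gs/4-s^2.$$
For $|s|\le1$ this follows from $\log(1+x)\ge x-x^2$ on $|x|\le\frac12$. For $s>1$ the left side is nonnegative and the right side is negative.

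Taking $s=r_i/\Lambda$ in (A.2), and using the normal equations again, we get
$$R(\beta)\ge\frac{c\|\delta\|}{\Lambda}-\frac{C(1+\|\delta\|^2)}{\Lambda^2}\ge\frac{c\|\delta\|}{2\Lambda}-\frac{C}{M^2}$$
once $C_1\ge2C/c$. Since $R(\hat\beta)\le R(\tilde\beta)$, the last claim follows. □

From now on $r_i$, $t_i$, $p_i$, $P_n$ and its coefficients $B_j$ refer to $\hat\beta$. This point is interior to $\Theta_0$, so
$$\sum p_i\,\partial_tP_n(u_i,t_i)z_i=0.\tag{A.3}$$
Choose $\eta\in(0,1)$ such that $|P_n|\le\frac12$ for $|t|\le\eta$. Call $i$ *inner* if $|t_i|\le\eta$ and *outer* otherwise. Let $\nu_n$ put mass $M^3p_i/m_3$ at each outer point $(u_i,t_i)$.

**Lemma A.4.** *We have $B_1=O(M^{-2})$, $\sum|p_i-q_i|=O(M^{-3})$ and $\int(1+|t|^{2k-1})\,\mathrm d\nu_n=O(1)$. Moreover,*
$$M^2S_n(\hat\beta-\tilde\beta)=m_3\int tz\,\mathrm d\nu_n+o(1),\qquad M^3R(\hat\beta)=m_3\int\mathrm d\nu_n+o(1),\tag{A.4}$$
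$$\int t^3z\,\mathrm d\nu_n\to-\kappa,\qquad\int t^{2j-1}z\,\mathrm d\nu_n\to0\ \ (3\le j\le k),\qquad\int(1+P_n)\,\mathrm d\nu_n\to0.\tag{A.5}$$

**Proof.** By (A.1),
$$M^3\sum_{\rm outer}q_i(1+|t_i|^3)\to0,\qquad M^3\sum_{\rm inner}q_it_i^4\to0.\tag{A.6}$$
Write $R(\hat\beta)=\sum\{p_i-q_i-q_i\log(p_i/q_i)\}$. Each summand is nonnegative and at least $p_i/2-q_i$. Hence $\sum_{\rm outer}p_i=O(M^{-3})$.

For inner points, $2q_i/3\le p_i\le2q_i$. Since $t_i\ge-C$, it follows that $\sum p_i|t_i|^{2k-1}I(t_i<0)=O(M^{-3})$. The constraint $\sum p_it_i^{2k-1}=0$ gives the same bound for the positive $t_i$. This proves the bound on $\nu_n$.

We now have $\sum p_i(t_i^2+t_i^{2k-2})=O(M^{-2})$. The smallest eigenvalue of $\sum p_iz_iz_i^{\mathrm T}$ is bounded away from zero, so (A.3) gives $B_1=O(M^{-2})$. For inner points, therefore,
$$|p_i-q_i|\le2q_i|P_n(u_i,t_i)|\le Cq_i(M^{-2}|t_i|+|t_i|^3).$$
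With the bounds for outer points, this gives $\sum|p_i-q_i|=O(M^{-3})$. It also gives $M^3\sum_{\rm inner}|p_i-q_i||t_i|\to0$. By (A.6), up to $o(1)$,
$$M^3\sum_{\rm inner}p_it_i^{2j-1}z_i=\begin{cases}-M^2S_n(\hat\beta-\tilde\beta),&j=1,\\ m_3\kappa,&j=2,\\ 0,&j\ge3.\end{cases}$$
The constraints in (1.1) now yield the first part of (A.4) and the first two parts of (A.5). The last part of (A.5) follows from $p_i(1+P_n)=q_i$ and (A.6).

It remains to expand $R(\hat\beta)$. Its inner summands are at most $Cq_iP_n(u_i,t_i)^2$, and total $o(M^{-3})$. Let $\bar p$ and $\bar q$ be the outer totals of $p_i$ and $q_i$. The log-sum inequality and the boundedness of $P_n$ give
$$\bar q\log(\bar q/\bar p)\le\sum_{\rm outer}q_i\log(q_i/p_i)\le C\sum_{\rm outer}q_i|t_i|.$$
Since $M^3\bar q\to0$ and $M^3\bar p=O(1)$, the middle term is $o(M^{-3})$. Thus $R(\hat\beta)=\bar p+o(M^{-3})$. □

**Proof of Theorem 1.** The assertions follow from Lemmas A.3 and A.4, since $\int tz\,\mathrm d\nu_n$ is bounded. □

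We next identify the limits. By Lemmas A.2 and A.4, every subsequence has a further subsequence along which $P_n\to P$ and $(1+|t|^{2k-1})\nu_n$ converges weakly on the compact space. Write $\nu$ for the corresponding limit of $\nu_n$, with the convention of Section 2.1 at infinity.

The polynomial $P$ has no term linear in $t$, and $1+P\ge0$ on $\mathcal E$. By (A.5), $\nu$ is a measure on $\mathcal E$ that satisfies the constraints of (2.3), and $\int(1+P)\,\mathrm d\nu=0$. Any other feasible $\nu'$ has $\int P\,\mathrm d\nu'=\int P\,\mathrm d\nu$, so
$$\int\mathrm d\nu'-\int\mathrm d\nu=\int(1+P)\,\mathrm d\nu'\ge0.\tag{A.7}$$
Thus $\nu$ is optimal, and every optimal measure is carried by the *contacts*, that is, the zeros of $1+P$ in $\mathcal E$. By (A.4), it remains to determine $\int tz\,\mathrm d\nu$ and $\int\mathrm d\nu$.

**Proof of Theorem 2.** Let $\nu^*$ be the $t$-marginal of $\nu$, and put $\bar P(t)=\int K(u)P(u,t)\,\mathrm du$. Then $\nu^*$ is feasible for (2.1), and $1+\bar P\ge0$ on $[-1,\rho]$. Also
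$$\int\bar P\,\mathrm d\nu^*=-\int KB_2=\int P\,\mathrm d\nu=-\int\mathrm d\nu^*<0.$$
As in (A.7), $\nu^*$ solves (2.1), and every solution is carried by the contacts of $\bar P$. The point $\infty$ can be a contact only if $\deg\bar P<2k-1$.

Let $\bar P$ have degree $2m-1$. We claim that it has at most $m-1$ finite contacts. Because $\bar P$ is odd, the contacts have distinct nonzero absolute values. Because $\bar P'(t)/t^2$ has degree $m-2$ in $t^2$, there are at most $m-2$ positive critical points. Every contact other than $-1$ and $\rho$ is a critical point.

If there were $m$ contacts, then every positive critical point would have $|\bar P|=1$, and $1$ and $\rho$ would be noncritical points with $\bar P(1)=1$ and $\bar P(\rho)=-1$. Between consecutive nonnegative critical points we would have $|\bar P|<1$, so both $1$ and $\rho$ would lie beyond the last one. There $\bar P$ is strictly monotone and starts from a value in $[-1,1]$, so it cannot take both values $\pm1$. This proves the claim.

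Hence there are at most $k-1$ contacts, counting $\infty$. Their constraint vectors $(t^3,\ldots,t^{2k-1})$, read as $(0,\ldots,0,1)$ at $\infty$, are linearly independent by the Vandermonde determinant. So the solution $\nu^*$ is unique. It has an atom in $[-1,0)$, whence $c_{k,\rho}\ge1$.

Consider the odd polynomial
$$t\prod_l(1-t^2/t_l^2)=t-c_{k,\rho}t^3+\cdots.\tag{A.8}$$
It vanishes at the finite atoms. Its degree is at most $2k-1$, and is smaller if there is an atom at infinity. Multiplying by $z(u)$ and integrating against $\nu$ therefore gives $\int tz\,\mathrm d\nu=-c_{k,\rho}\kappa$. This does not depend on the subsequence, and the two limits follow from (A.4).

For $k=2$, $\bar P$ is a positive multiple of $t^3$, so the only contact is $-1$. Finally, $M$ is slowly varying in $N$. If $h=O(n^{-\epsilon})$, then $\tilde\beta-\lambda_0=o_p(M^{-2})$, which gives (2.2). □

**Proof of Theorem 3.** Put $m=(k-1)(p+1)$. The constant $1$ and the $m$ monomials $u^\ell t^{2j-1}$, $0\le\ell\le p$, $2\le j\le k$, are linearly independent. Their evaluation determinants are therefore nonzero polynomials. Since $\Pi$ has an absolutely continuous intensity, two facts hold almost surely. No $m+1$ of its points are zeros of one function $1+P$, and any $m$ of its points have linearly independent constraint vectors.

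There are no contacts on $t=0$. By (A.7), problem (2.3) has a unique solution, with at most $m$ atoms. The convergence now follows from (A.4).

For some $m$ points of $\Pi$, the vector $\Xi$ is obtained by solving the linear constraints of (2.3) on those points. Each coordinate is then a rational function of the points. There are countably many choices of points, so it suffices for continuity to show that these rational functions are not constant.

Fix a coordinate $\ell$. Choose distinct $\bar u_0,\ldots,\bar u_p$ at which $e_{\ell+1}^{\mathrm T}S^{-1}z$ does not vanish, and write $\kappa=\sum_sw_sz(\bar u_s)$, so that $\sum w_s=1$. Above each $\bar u_s$ place $k-1$ points with distinct positive ordinates $t_{sl}$. The linear system is nonsingular and separates over $s$. By the identity (A.8), its signed solution gives
$$-\sum_sw_s\,e_{\ell+1}^{\mathrm T}S^{-1}z(\bar u_s)\sum_lt_{sl}^{-2},$$
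which is not constant.

Parts (i) and (ii) follow from the limit law, Lemma A.1 and $M=N^{1/\alpha+o(1)}$. □

We now assume the conditions of Theorem 4. Call a quantity *negligible* if it is $O(N^{-c})$ for some $c>0$, and write $\doteq$ for equality up to a negligible term. Multiplication by $N^{o(1)}$, and in particular by powers of $M$ or $1/A(N)$, preserves negligibility.

For $1\le\ell\le p$ put $\zeta_\ell=e_{\ell+1}^{\mathrm T}S^{-1}z$. If $g$ is a polynomial of degree at most $p$, then $\int K\zeta_\ell g$ is its coefficient $[g]_\ell$ of $u^\ell$. In particular, $\int K\zeta_\ell=0$. Write $\operatorname{osc}g=\sum_{\ell\ge1}|[g]_\ell|$.

Let $\mathcal I=\{i:V_i\le N^{1/2}\}$, and let $\mathcal J$ be its complement. We add the following facts to the almost sure construction.

(a) The points $(u_i,(-\varepsilon_i-M)/A(N))$ converge to $\Pi_0$ on $[-1,1]\times(-\infty,\infty]$.

(b) $\sum q_iV_i^{1/2}I(V_i>T)\to\mathrm EV_1^{1/2}I(V_1>T)$ for every integer $T$.

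(c) The following are negligible: $\tilde\beta-\lambda_0$, the sum $\sum_{\mathcal J}q_i$, and the largest gap left in $[-1,1]$ by $\{u_i:V_i>2N^{1/2}\}$.

(d) $\sup_x|\sum q_i\zeta_\ell(u_i)I(V_i\le x)|$ is negligible.

Fact (a) follows from B3 and the Poisson convergence used in Lemma A.1. Facts (b) and (c) follow from that lemma, the law of large numbers and a union bound over short intervals. The supremum in (d) is $O_p(N^{-1/2}+h)$, by Kolmogorov's maximal inequality applied conditionally on the $V_i$.

Put $\xi_i=Y_i-z_i^{\mathrm T}\lambda_0=\varepsilon_i+O(h)(1+|\varepsilon_i|)$. Define the polynomials
$$a=M^2B_1,\qquad b=B_2,\qquad d=M^2z^{\mathrm T}(\hat\beta-\lambda_0),$$
and set $v=(a,b,d)$ and $\Delta=\operatorname{osc}a+\operatorname{osc}b+\operatorname{osc}d$. By Lemma A.4 and (c), $a$ and $d$ are bounded. By the proof of Theorem 2, every limit of $b$ satisfies $b\le1$ and $\int Kb=1$. Hence $b\to1$ uniformly.

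For real $y$ write $r=y-d/M^2$ and
$$D(v,y)=1+\frac{ar+br^3}{M^3},\qquad\Phi(v,y)=\frac{(r^3,\ M^2r,\ a+3br^2)^{\mathrm T}}{D(v,y)}.$$
The two moment constraints and (A.3) together say that
$$\sum q_i\Phi(v(u_i),\xi_i)z_i^{\mathrm T}=0.\tag{A.9}$$

The function $D(v(u),\cdot)$ has a single real zero, which we call $-F(u)$. We have $F/M\to1$ uniformly, and $F(u_i)+\xi_i>0$ for all $i$. The function $H=F+d/M^2$ solves $aH+bH^3=M^3$. Implicit differentiation gives, uniformly in $u$,
$$\frac{H(u)-H(0)}M=-\frac{b(u)-b(0)}3+o(\Delta),\tag{A.10}$$
and the same holds for $F$. Directly from the definition of $D$,
$$D\ge c(1+|r/M|^3)\ \text{ for }y\ge-M/2,\qquad D\ge c\,\frac{F(u)+y}M\ \text{ for }-F(u)\le y\le0.\tag{A.11}$$

**Lemma A.5.** *We have $\sum_{\mathcal I}p_ir_i^3z_i\to m_3\kappa$. For $1\le\ell\le p$,*
$$\sum_{\mathcal I}q_i\zeta_\ell(u_i)\Phi(v(u_i),\xi_i)\doteq\big(0,\ -[d]_\ell,\ [a]_\ell+O(\operatorname{osc}b)\big)^{\mathrm T}+o(\Delta).$$

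**Proof.** The function $F$ has Lipschitz constant $O(M)$ and exceeds $-\xi_i$ at $u_i$. By (c), it is at least $Q(2N^{1/2})$ throughout $[-1,1]$, up to a negligible term.

First take $i\in\mathcal I$ with $\xi_i<-M/2$. Then $M\le3Q(V_i)$, so these $V_i$ tend to infinity uniformly. Up to a negligible term, $F(u)+\xi_i\ge Q(2V_i)-Q(V_i)$ for every $u$. Condition B3 and slow variation give $F(u)+\xi_i\ge cA(V_i)$. By (A.11), at every point $(v(u),\xi_i)$,
$$\|\Phi\|+\|\partial_v\Phi\|\le\frac{CM^3}{D^2}\le\frac{CQ(V_i)^5}{A(V_i)^2}\le CV_i^{1/2}.$$
By (b), the $q_i$-weighted sum of these bounds tends to zero.

For $y\ge-M/2$, differentiation and (A.11) show that $\Phi_1$ and $\partial_v\Phi$ are bounded by $C(1+|y|^3)$. Uniformly in $u$ and in bounded $y$,
$$\Phi_1\to y^3,\qquad\partial_v\Phi\to\begin{pmatrix}0&0&0\\0&0&-1\\1&3y^2&0\end{pmatrix}.$$
The uniform integrability in Lemma A.1 now gives the first claim.

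Next integrate $\partial_v\Phi$ along the path $v(u)$ from $0$ to $u_i$, noting that $\|v'\|\le C\Delta$. The same bounds show that
$$\sum_{\mathcal I}q_i\zeta_\ell(u_i)\{\Phi(v(u_i),\xi_i)-\Phi(v(0),\xi_i)\}$$
equals the right-hand side of the second claim.

It remains to show that $\sum_{\mathcal I}q_i\zeta_\ell(u_i)\Phi(v(0),\xi_i)$ is negligible. By (A.11) and the lower bound on $F$, the function $\Phi(v(0),\cdot)$ and its derivative are bounded by $N^{o(1)}$ on a half-line that contains $-Q(N^{1/2})$ and all $\xi_i$ with $i\in\mathcal I$. So we may replace $\xi_i$ by $\varepsilon_i=-Q(V_i)$ at negligible cost.

The coordinates of $\Phi(v(0),\cdot)$ are rational functions of bounded degree, and $Q$ is monotone. Hence $x\mapsto\Phi(v(0),-Q(x))I(x\le N^{1/2})$ has total variation at most $N^{o(1)}$. Summation by parts and (d) complete the proof. □

**Proof of Theorem 4.** The sum $\sum_{\mathcal J}p_iD(v(u_i),\xi_i)=\sum_{\mathcal J}q_i$ is negligible. By (A.11), so is
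$$\sum_{\mathcal J}p_i\{F(u_i)+\xi_i\}=\sum_{\mathcal J}p_i|r_i+H(u_i)|.\tag{A.12}$$
In the part of (A.9) indexed by $\mathcal J$, we may therefore replace $r_i$ by $-H(u_i)$ in the numerators.

Put $w_i=p_iH(u_i)^3\ge0$ for $i\in\mathcal J$. Lemma A.5 gives $\sum_{\mathcal J}w_iz_i\to m_3\kappa$, so the $w_i$ have bounded sum. It also gives
$$\sum_{\mathcal J}w_i\zeta_\ell(u_i)\doteq o(\Delta),\tag{A.13}$$
$$[d]_\ell\doteq-\sum_{\mathcal J}w_i\zeta_\ell(u_i)\frac{M^2}{H(u_i)^2}+o(\Delta),$$
$$[a]_\ell\doteq O(\operatorname{osc}b)-\sum_{\mathcal J}w_i\zeta_\ell(u_i)\Big(\frac a{H^3}+\frac{3b}H\Big)(u_i)+o(\Delta).$$

The function $a/H^3+3b/H$ is $O(1/M)$ and varies by $O(\Delta/M)$ over $[-1,1]$. By (A.13), $[a]_\ell\doteq O(\operatorname{osc}b)+o(\Delta)$. Similarly, (A.10) and (A.13) give
$$[d]_\ell\doteq-\frac23\sum_{\mathcal J}w_i\zeta_\ell(u_i)\{b(u_i)-b(0)\}+o(\Delta).\tag{A.14}$$
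Summing over $\ell$ and absorbing the terms $o(\Delta)$, we find that $\Delta\le C\operatorname{osc}b$, up to a negligible term.

Define
$$\Psi_n(u)=\frac{F(0)-M-M\{b(u)-b(0)\}/3}{A(N)},\qquad y_i=\frac{-\xi_i-M}{A(N)}.$$
By (a), the points $(u_i,y_i)$, $i\in\mathcal J$, converge to $\Pi_0$. By (A.10) and the bound on $\Delta$, we have $(F-M)/A(N)=\Psi_n+o(1+\|\Psi_n\|)$ uniformly. Together with (A.12), this gives
$$\Psi_n(u_i)\ge y_i-o(1+\|\Psi_n\|),\qquad\sum_{\mathcal J}w_i|\Psi_n(u_i)-y_i|=o(1+\|\Psi_n\|).\tag{A.15}$$

The polynomials $\Psi_n$ are bounded. Otherwise a subsequence of $\Psi_n/\|\Psi_n\|$, with $\|\Psi_n\|\to\infty$, would converge to a nonzero polynomial $g$. The abscissae of $\Pi_0$ are dense, so the first part of (A.15) would give $g\ge0$. The $y_i$ are bounded above and $\sum w_iz_i\to m_3\kappa$, so the second part would give $\int Kg\le0$. This is impossible.

Pass to a subsequence along which $\Psi_n\to\Psi$. Only finitely many points of $\Pi_0$ lie above any given level. By (A.15), $\Psi$ lies above $\Pi_0$, and along a further subsequence the weights $w_i/m_3$ converge to feasible weights $\bar w_l$ for (2.4), carried by points on the graph of $\Psi$. Any other feasible weights $w_l'$ satisfy
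$$\sum w_l'\bar y_l\le\sum w_l'\Psi(\bar u_l)=\int K\Psi=\sum\bar w_l\bar y_l,$$
with equality only if they are carried by the same graph.

Almost surely, the graph of any polynomial of degree at most $p$ contains at most $p+1$ points of $\Pi_0$, and these have distinct abscissae. So $(\bar w_l)$ is the unique solution of (2.4).

Since $\sum\bar w_l\zeta_\ell(\bar u_l)=0$, equation (A.14) now yields
$$\frac{M^3}{A(N)}(\hat\beta-\lambda_0)_\ell=2\sum_{\mathcal J}w_i\zeta_\ell(u_i)\{\Psi_n(u_i)-\Psi_n(0)\}+o(1)\to2m_3\sum\bar w_l\bar y_l\zeta_\ell(\bar u_l).$$
The limit equals $2m_3\Upsilon_\ell$, whichever subsequence was taken.

For any $p+1$ points of $\Pi_0$, the constraint in (2.4) determines the weights from the abscissae alone. The weights sum to one, and almost surely $\zeta_\ell(\bar u_l)\ne0$ for all $l$. Thus $\sum\bar w_l\bar y_l\zeta_\ell(\bar u_l)$ is a nonzero linear function of the ordinates. There are countably many choices of points, so $\Upsilon_\ell$ has no atoms. Finally, $M^3h^\ell/A(N)\to0$, and hence $|\hat\theta_\ell(x_0)|\to\infty$ in probability. □
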